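\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Row Re-sampling and a Barrier for Stable or Sequential Selection of Well-Conditioned Random Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
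\noindent
Let $X$ be a $(p\times n)$ data matrix with iid standardized sub-Gaussian entries, and let $p$ of its columns be selected after looking at the data. We bound the smallest singular value of the selected matrix by the information that the selection carries about the last rows of $X$. When $n/p$ is bounded and bounded away from $1$, this reveals a gap of order $\sqrt p/\log p$. The best square submatrix has a smallest singular value of order $1$. Pivoting rules that look $\mathcal O(\log p)$ rows ahead, and rules of bounded average sensitivity, reach at most the order $\log p/\sqrt p$. A polynomial-time rule of the first kind attains this order. Moreover, any rule that reaches the order $1$ with high probability must replace a constant fraction of its columns when one random row is re-sampled. The barrier is proved for these classes of rules and not for all polynomial-time algorithms. The main tool is a large deviation estimate for the effect of re-sampled rows on the hard edge of the spectrum.
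\end{abstract}

\section{Introduction}\label{SectionIntro}
Consider $n$ observations of $p\le n$ variables, stored as the columns of a matrix $X=(X_{ij})\in\R^{p\times n}$. The entries are iid with a fixed law, which is centered, has variance one and is sub-Gaussian. Random signs are an example. A set $A\subset[n]$ of $p$ observations defines a square matrix $X_A$ and a sample covariance matrix $S_A=\frac1pX_AX_A^T$. We measure its distance from singularity by
\[
\Gamma(A):=\sqrt p\,\smin(X_A)=p\sqrt{\lambda_{\min}(S_A)}\ .
\]
For a set $A$ fixed in advance, $\Gamma(A)$ is of order one \cite{TaoVu}. We ask how large it can be made by a \textit{selection rule}, that is, by a measurable function $A=A(X,\omega)$ of the data and of an independent random seed $\omega$.

Several statements concern the proportional regime
\begin{align}\label{Eq_Prop}
(1+\kappa)p\le n\le p/\kappa\qquad\text{for a fixed }\kappa\in(0,1)\ .
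\end{align}
Limits are taken as $p\to\infty$. The constants $c,C>0$ may change from line to line. They depend only on the law of the entries and, where \eqref{Eq_Prop} is assumed, on $\kappa$.

\subsection{Main results}
For a selection rule and $1\le d\le p$, consider the conditional mutual information
\[
I_d:=I\big(A\,;\ \text{last $d$ rows of $X$}\ \big|\ \text{first $p-d$ rows of $X$}\big)\ .
\]
Equivalently, $I_d$ is the relative entropy of the law of $(A,X)$ with respect to the law of $(A,\tilde X)$, where $\tilde X$ arises from $X$ by re-sampling the last $d$ rows. Our main theorem holds for all $n\ge p$ and makes no assumption on running time.

\begin{theorem}\label{Thm_Barrier}
Let $M\ge1$. If $I_d\le Md$ for all integers $d\in[M,p]$, then
\[
\bP\big(\Gamma(A)\ge x\big)\le \frac{CM}{x}\qquad\text{for }0<x\le p\ .
\]
Suppose instead that, for each such $d$, the set $A$ lies in a family of at most $e^{Md}$ sets which is determined by $\omega$ and the first $p-d$ rows. Then $\bP(\Gamma(A)\ge x)\le e^{-cx^2}$ for $CM\le x\le p$.
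\end{theorem}
\noindent
This is proved in Section \ref{ProofThm1}. We apply it to three kinds of rules.
\begin{itemize}
\item A rule has \textit{look-ahead} $b$ if it lists its columns in such a way that the $k$-th one is determined by $\omega$ and the first $\min(k+b,p)$ rows. Gaussian elimination with partial pivoting on $X^T$ has look-ahead $0$. So has the interpolation method DEIM \cite{DEIM}, applied to the Gram--Schmidt basis of the rows. Elimination in panels of width $b$ (as in \cite{CALU}) has look-ahead $b$, however the pivots of a panel are found.
\item The \textit{average sensitivity} of a rule is $\E|A(X,\omega)\setminus A(X',\omega)|$, where $X'$ is $X$ with one uniformly chosen row re-sampled.
\item An \textit{exchange rule with tolerance} $f>1$ starts from a set that is independent of $X$. It then replaces one column at a time, and each replacement must multiply $|\det X_A|$ by at least $f$. This is the iteration used in \cite{GuEisenstat} and \cite{Maxvol}.
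\end{itemize}

\begin{corollary}\label{Cor_Classes}
Assume \eqref{Eq_Prop} and let $0\le b\le p$.
\begin{itemize}
\item[a)] With probability tending to one, $\max_A\Gamma(A)\le C\sqrt p$.
\item[b)] A rule with look-ahead $b$ has $\Gamma(A)\le C(\log p+\sqrt{b\log p})$ with probability tending to one.
\item[c)] A rule that always differs in at most $b$ columns from a rule of average sensitivity $s$ has
\[
\bP\big(\Gamma(A)\ge x\big)\le \frac Cx\Big((1+s)\log p+\sqrt{b\log p}\Big)\qquad\text{for }0<x\le p\ .
\]
\item[d)] An exchange rule with fixed tolerance $f>1$ has $\Gamma(A)\le C_f(\log p)^{3/2}$ with probability tending to one.
\end{itemize}
\end{corollary}
\noindent
This is proved in Section \ref{ProofCor}. The next theorem supplies lower bounds.

\begin{theorem}\label{Thm_Existence}
Assume \eqref{Eq_Prop}.
\begin{itemize}
\item[a)] Let $M=M_p$ be integers with $M\to\infty$ and $M\le c\sqrt p$. There is a deterministic family $\cL$ of at most $e^{CM^2}$ sets such that
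\[
\bP\Big(\max_{A\in\cL}\Gamma(A)\ge cM\Big)\ge1-\frac{CM^2}{p}-o(1)\ .
\]
\item[b)] There is a randomized rule, using $\mathcal O(p^3)$ arithmetic operations, with $\bP(\Gamma(A)\ge c\log p)\to1$. All but at most $\log p$ of its columns are fixed in advance, so it has look-ahead at most $\log p$.
\end{itemize}
\end{theorem}
\noindent
This is proved in Section \ref{ProofThm2}.

The rule that picks the best member of $\cL$ has $I_d\le CM^2$. Hence the order $M$ in Theorem~\ref{Thm_Barrier} cannot be improved anywhere in the range $1\ll M\le c\sqrt p$. Taking $M$ to be a small multiple of $\sqrt p$, we also see that $\max_A\Gamma(A)$ is of exact order $\sqrt p$ in probability. In contrast, the best value for rules with look-ahead $\lceil\log p\rceil$ is of exact order $\log p$.

According to Corollary \ref{Cor_Classes}, the optimal order requires a sensitivity of order at least $\sqrt p/\log p$. In fact it requires the largest possible order.

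\begin{theorem}\label{Thm_Chaos}
Assume \eqref{Eq_Prop} and let $a>0$. There is a $\delta>0$ such that the following holds for all large $p$ and every selection rule. Let $X'$ be $X$ with one uniformly chosen row re-sampled, and put $A=A(X,\omega)$ and $A'=A(X',\omega)$. Then
\[
\bP\Big(\smin(X_A)\ge a,\ \smin(X'_{A'})\ge a,\ |A\setminus A'|\le\delta p\Big)\le p^{-\delta}\ .
\]
In particular, $\Gamma(A)/\sqrt p\to0$ in probability for every rule of average sensitivity $o(p)$.
\end{theorem}
\noindent
This is proved in Section \ref{ProofThm3}.

These results do not cover every polynomial-time algorithm. For example, we make no claim about QR with column pivoting, about greedy removal of columns, or about exchange rules whose tolerance tends to $1$.

\subsection{Related works}
Our starting point is Theorem 4 of Deitmar \cite{Deitmar}. It gives the covariance between traces of fixed powers of two sample covariance matrices whose data share $p-d$ rows. A ring-shaped seed graph through $t$ rows enters that formula with the factor $\binom{p-d}{t}/\binom pt\approx(1-d/p)^t$. This suggests that re-sampling $d$ rows erases the contribution of all rings much longer than $p/d$. A polynomial needs degree about $p/d$ to resolve the $d$ smallest singular values of a square matrix, so these values should be renewed by $d$ new rows. Fixed powers cannot reach that scale. Proposition \ref{Prop_Scales} proves a one-sided form of this prediction, with error probabilities small enough to allow a data-dependent choice of columns. The effect of re-sampled entries on the top eigenvector is studied in \cite{BLZ} and \cite{Wang}.

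The selection problem is classical in numerical linear algebra. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that every $U\in\R^{p\times n}$ with orthonormal rows has a square submatrix with $\|U_A^{-1}\|\le\sqrt n$. The case $p=2$ was proved by Sengupta and Pautov \cite{SP}. In general the known guarantees, including those of \cite{GTZ} and \cite{GuEisenstat}, are of order $\sqrt{p(n-p)}$; see Sun \cite{Sun} for a recent account.

To compare, take $U=(XX^T)^{-1/2}X$. Under \eqref{Eq_Prop} all singular values of $X$ are of order $\sqrt p$ with probability tending to one, by \eqref{Eq_Norm} and \eqref{Eq_RV} below. Then
\[
c\,n/\Gamma(A)\le\|U_A^{-1}\|\le C\,n/\Gamma(A)\qquad\text{for all }A\ .
\]
So on random input the conjectured order $\sqrt n$ is available. Yet partial pivoting, rules of bounded sensitivity and exchange rules with fixed tolerance stay within logarithmic factors of the worst-case guarantee, which is of order $n$. We are not aware of earlier bounds of this kind for classes of selection rules. The \textit{worst} square submatrix of a random matrix is treated in \cite{Shmalo} and \cite{YWS}.

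Gaps between existence and stable search are known for other random optimization problems, see \cite{Gamarnik}. The closest in spirit are the results of Gamarnik and Li \cite{GL} on submatrices with large average and of Mallarapu and Sellke \cite{MS} on number partitioning. The notion of average sensitivity is adapted from \cite{VY}.

We borrow several ideas. Following a spectral potential with a moving argument through rank-one updates goes back to Batson, Spielman and Srivastava \cite{BSS} and, for random vectors, to Srivastava and Vershynin \cite{SV}. Selection bias is bounded by mutual information in \cite{RussoZou} and \cite{Bassily}. In the proof of Theorem \ref{Thm_Chaos}, the successive choice of sets with many new elements follows Wein \cite{Wein}, and the use of reversibility follows Huang and Sellke \cite{HS}.

\subsection{Overview of our method}
Build a square random matrix row by row. When $d$ rows are missing, the inverse Gram matrix typically has a trace of about $p/d$, so this trace doubles whenever $d$ is halved. We prove a regularized form of the doubling. It holds whatever the earlier rows are, and it fails by a relative error of order $\eps$ with probability at most $e^{Cd-\eps^3d^2}$. A rule must therefore spend information of order $d^2$ on the last $d$ rows to gain a constant factor at scale $d$. Choosing $d$ columns provides only $d\log n$, and the two amounts meet at $d\approx\log n$. The sharp factor $2$ matters, because the errors accumulate over about $\log p$ scales.

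For Theorem \ref{Thm_Existence} we start from $p-M$ columns. Their smallest singular value is of order $M/\sqrt p$. It survives the addition of the last $M$ columns if these have components of length $C\sqrt M$ along an orthonormal basis of the missing directions. For $M$ a small multiple of $\log p$, such columns can be found among the unused ones. For larger $M$ we vary the first $p-M$ columns as well and use the second moment method.

For Theorem \ref{Thm_Chaos} we re-sample rows one after another. A rule that moves in small steps then produces many well-conditioned matrices on almost the same columns, each with enough new rows or new columns. A union bound excludes this.

\tableofcontents

\section{Notation and lemmas on quadratic forms}\label{SectionNotation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $Y^\dagger$ for the pseudo-inverse. A \textit{fresh row} is a vector in $\R^p$ whose coordinates are iid copies of $X_{11}$ and which is independent of everything introduced before it.

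\subsection{Lemma (Hanson--Wright estimates)}\label{Lem_HW}
Let $g$ have independent centered coordinates with $\E\exp(g_i^2/\varsigma^2)\le2$, and let $B$ be a deterministic symmetric matrix. With constants depending only on $\varsigma$, the variable $\Delta=g^TBg-\E[g^TBg]$ satisfies
\begin{align}
\E e^{\theta\Delta}&\le\exp\big(C\theta^2\|B\|_F^2\big)\qquad\text{if }|\theta|\,\|B\|\le c\ ,\label{Eq_MGF}\\
\bP(|\Delta|>x)&\le2\exp\Big(-c\min\Big(\frac{x^2}{\|B\|_F^2},\frac{x}{\|B\|}\Big)\Big)\ .\label{Eq_Tail}
\end{align}
In particular $\E\Delta^2\le C\|B\|_F^2$. If $E$ has $M$ rows and independent entries of this kind, then for every deterministic matrix $B$ of matching size
\begin{align}\label{Eq_Norm}
\bP\Big(\|EB\|>C\big(\|B\|_F+\sqrt M\,\|B\|\big)\Big)\le2e^{-M}\ .
\end{align}
\begin{proof}
The first two bounds are the two equivalent forms of the Hanson--Wright inequality \cite[Theorem 1.1]{RVHW}. For a unit vector $y\in\R^M$, the coordinates of $E^Ty$ are independent, centered and sub-Gaussian with parameter $C\varsigma$. Apply \eqref{Eq_Tail} to $BB^T$ and use $\|BB^T\|_F\le\|B\|\|B\|_F$. This gives $|B^TE^Ty|^2\le C(\|B\|_F^2+M\|B\|^2)$ outside an event of probability $2e^{-3M}$. A union bound over a $\frac12$-net with at most $5^M$ points yields \eqref{Eq_Norm}.
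\end{proof}
\noindent
We will often use that $\|B\|_F^2\le\tr B$ when $0\le B\le\Id$.

\subsection{Definition (Defect and potential)}\label{Def_Potential}
A matrix $Y\in\R^{(p-j)\times p}$ is said to have \textit{defect} $j$. If $\lambda_1,\dots,\lambda_{p-j}$ are the eigenvalues of $YY^T$, its \textit{potential} is
\[
\psi_Y(t):=\sum_{i=1}^{p-j}\log\Big(1+\frac t{\lambda_i}\Big)\ ,\qquad t>0\ .
\]
We put $\psi_Y=\infty$ if the rows of $Y$ are linearly dependent. Let $P_Y$ be the orthogonal projection onto $\ker Y$ and let
\[
B_Y(t):=t(Y^TY+t\Id)^{-1}-P_Y\ .
\]
If $Y$ has full rank, the non-zero eigenvalues of $B_Y(t)$ are $t/(\lambda_i+t)$. Hence
\begin{align}\label{Eq_TraceB}
\tr B_Y(t)=t\,\psi_Y'(t)\le\psi_Y(t)\ .
\end{align}
Since $\psi_Y$ is concave and vanishes at $0$, or else is infinite, we always have
\begin{align}\label{Eq_Concave}
\psi_Y(\alpha t)\ge\alpha\,\psi_Y(t)\qquad\text{for }0<\alpha\le1\ .
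\end{align}

\subsection{Lemma (Appending one row)}\label{Lem_OneRow}
Let $Y$ have full rank and defect $j\ge1$, and let $Y^+$ be $Y$ with the row $g^T$ appended. Put $Z=g^TP_Yg$ and $Q=g^TB_Y(t)g$. With the convention $0/0=0$,
\begin{align}
\psi_{Y^+}(t)&\ge\psi_Y(t)+\frac{Q}{Q+Z}\ ,\label{Eq_OneRow}\\
Q\,\lambda_{\min}\big(Y^+(Y^+)^T\big)&\le tZ\ .\label{Eq_OneRowMin}
\end{align}
\begin{proof}
By the Schur complement formula, appending $g^T$ multiplies $\det(YY^T+t\Id)$ by $t+Z+Q$ and $\det(YY^T)$ by $Z$. If $Z=0$, then $\psi_{Y^+}=\infty$. Otherwise the potential grows by $\log(1+(t+Q)/Z)\ge Q/(Q+Z)$.

For \eqref{Eq_OneRowMin} use the test vector $y=(-(YY^T)^{-1}Yg,\,1)$. It satisfies $(Y^+)^Ty=P_Yg$ and $|y|^2\ge g^T(Y^TY)^\dagger g\ge Q/t$.
\end{proof}

\section{Re-sampled rows at the hard edge}\label{SectionResampling}

\subsection{Lemma (Halving the defect)}\label{Lem_Halving}
There are constants $\eps_0\in(0,\frac14]$ and $C_1$ with $C_1\eps_0\le\frac14$ such that the following holds. Let $1/d\le\eps\le\eps_0$ and $t>0$. Let $Y$ be a deterministic matrix of defect $2d$ with $\psi_Y(2t)\ge\eps d$, and let $Y'$ be $Y$ with $d$ fresh rows appended. Then
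\[
\bP\Big(\psi_{Y'}(t)<(1-C_1\eps)\,\eps d\Big)\le\exp\big(C_1d-\eps^3d^2\big)\ .
\]
\begin{proof}
Write $K=\eps d$. For $j=2d,\dots,d$ let $Y_j$ be the intermediate matrix of defect $j$, and put
\[
t_j=\frac{jt}{d}\ ,\qquad\xi_j=\psi_{Y_j}(t_j)\ .
\]
We claim that for $d<j\le2d$
\begin{align}\label{Eq_Step}
\E\big[e^{-K\xi_{j-1}}\mid Y_j\big]\le3e^{C\eps^3d}\,e^{-K\xi_j}+e^{-K^2}\ .
\end{align}
Appending a row never lowers the potential, so \eqref{Eq_Concave} gives $\xi_{j-1}\ge\xi_j/2$. This proves \eqref{Eq_Step} when $\xi_j>2K$.

Now let $\xi_j\le2K$, so that $Y_j$ has full rank. Let $g$ be the next row, and define $Z$ and $Q$ as in Lemma \ref{Lem_OneRow} at the argument $t_{j-1}$. Conditionally on $Y_j$ we have $\E Z=j$, and by \eqref{Eq_TraceB}
\[
N:=\E Q=t_{j-1}\psi_{Y_j}'(t_{j-1})\le2\eps d\ .
\]
Concavity gives $\psi_{Y_j}(t_j)-\psi_{Y_j}(t_{j-1})\le N/(j-1)$. With \eqref{Eq_OneRow} we obtain
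\begin{align}\label{Eq_Increment}
\xi_{j-1}-\xi_j\ge\frac{Q}{Q+Z}-\frac{N}{j-1}\ .
\end{align}

The matrix of the quadratic form $Q+Z$ lies between $0$ and $\Id$ and has trace $j+N\le(1+2\eps)j$. By \eqref{Eq_Tail} there is a constant $L$ with
\[
\bP\big(Q+Z>(1+L\eps)j\big)\le2e^{-2\eps^2j}\ .
\]
Put $\theta=K/((1+L\eps)j)$. Then $\theta\le\eps$ and $\theta N\le2\eps^2j$. If $\eps_0$ is small, \eqref{Eq_MGF} applies to $Q$, and
\[
\E\exp\Big(-\frac{KQ}{Q+Z}\Big)\le\E e^{-\theta Q}+2e^{-2\eps^2j}\le3\exp\big(-\theta N+C\eps^3d\big)\ .
\]
Since $j-1\ge d\ge1/\eps$, we also have
\[
\frac{K}{j-1}-\theta\le\frac{K}{j(j-1)}+\frac{KL\eps}{j}\le(L+1)\eps^2\ .
\]
Together with $N\le2\eps d$ and \eqref{Eq_Increment}, the last two displays prove \eqref{Eq_Step}.

Iterating \eqref{Eq_Step} from $\xi_{2d}\ge K$ gives
\[
\E e^{-K\xi_d}\le(d+1)\,3^d\,e^{C\eps^3d^2}\,e^{-K^2}\ .
\]
By Markov's inequality, the event $\xi_d<K-C_1\eps^2d$ has probability at most $6^de^{(C-C_1)\eps^3d^2}$. Take $C_1=C+2$, and then decrease $\eps_0$ so that $C_1\eps_0\le\frac14$.
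\end{proof}

\subsection{Proposition (A large gap is a rare event at some scale)}\label{Prop_Scales}
There are constants $m_0$, $c_2>0$ and $C_2\ge1$ with the following property. Let $m$ be an integer with $m_0\le m\le p/2$, and define $k$ by $p/4<2^km\le p/2$. Put $d_i=2^im$ for $0\le i\le k$ and $d_{k+1}=p$. Then there are Borel sets $\cB_0,\dots,\cB_{k+1}\subset\R^{p\times p}$ such that
\begin{align}\label{Eq_Cover}
\big\{W:\ \sqrt p\,\smin(W)>C_2m\big\}\subset\cB_0\cup\dots\cup\cB_{k+1}\ ,
\end{align}
and such that a matrix $W$ of $p$ fresh rows satisfies
\begin{align}\label{Eq_Cost}
\bP\big(W\in\cB_i\ \big|\ \text{first $p-d_i$ rows of }W\big)\le\exp\big(-c_2\,m^{1/2}d_i^{3/2}\big)\ .
\end{align}
\begin{proof}
For $0\le i\le k$ define
\[
\eps_i=\eps_0\,2^{-i/6},\qquad K_i=\eps_id_i,\qquad a_i=32\prod_{l=i+1}^k\frac1{1-C_1\eps_l},\qquad t_i=\frac{a_iK_id_i}{p}\ .
\]
The $\eps_l$ are summable, so $a_0\le C$. Let $Y_i$ consist of the first $p-d_i$ rows of $W$, and let $\cG_i$ be the set of all $W$ with
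\[
\psi_{Y_i}(t_i)\ge(1-C_1\eps_i)K_i\ .
\]
Fix a constant $C_2\ge4\sqrt{a_0}$ and put
\[
\cB_0=\cG_0\cap\big\{\sqrt p\,\smin>C_2m\big\},\qquad\cB_{i+1}=\cG_{i+1}\setminus\cG_i\quad(0\le i<k),\qquad\cB_{k+1}=\cG_k^c\ .
\]
Then \eqref{Eq_Cover} holds. We check \eqref{Eq_Cost} in three cases.
\begin{itemize}
\item[1)] \textit{The largest scale.} By \eqref{Eq_Tail}, outside an event of probability $2e^{-cp^2}$ the average eigenvalue of $Y_kY_k^T$ is at most $2p$. Note that $8K_k\le t_k\le2p$. The function $\lambda\mapsto\log(1+t/\lambda)$ is convex and decreasing, so
\[
\psi_{Y_k}(t_k)\ge\frac p2\log\Big(1+\frac{t_k}{2p}\Big)\ge\frac{t_k}8\ge K_k\ .
\]
Thus $\bP(W\in\cB_{k+1})\le2e^{-cp^2}$.

\item[2)] \textit{Intermediate scales.} Fix $Y_{i+1}$ such that $\cG_{i+1}$ holds. The number
\[
\alpha=\frac{K_i}{(1-C_1\eps_{i+1})K_{i+1}}
\]
is at most $\frac43\,2^{-5/6}<1$, and $\alpha t_{i+1}=2t_i$. So \eqref{Eq_Concave} gives $\psi_{Y_{i+1}}(2t_i)\ge K_i$. If $m_0\ge1/\eps_0$, Lemma \ref{Lem_Halving} applies with $d=d_i$ and $\eps=\eps_i$. It bounds the conditional probability of $\cG_i^c$ by
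\[
\exp\big(C_1d_i-\eps_0^3\,m^{1/2}d_i^{3/2}\big)\ .
\]

\item[3)] \textit{The smallest scale.} Fix $Y_0$ such that $\cG_0$ holds. The number $\smin(W)^2$ is at most the smallest eigenvalue of any principal submatrix of $WW^T$. If $\lambda_{\min}(Y_0Y_0^T)\le t_0$, it follows that $W\notin\cB_0$. Otherwise we use $\log(1+x)\le2x/(1+x)$ on $[0,1]$ to get
\[
\tr B_{Y_0}(t_0)\ge\tfrac12\psi_{Y_0}(t_0)\ge\tfrac14\eps_0m\ .
\]
For each of the remaining $m$ rows, form $Z$ and $Q$ with respect to $Y_0$ and $t_0$. By \eqref{Eq_Tail}, we have $Z\le2m$ and $Q\ge\eps_0m/8$ with probability at least $1-4e^{-cm}$. If this happens for a single row, \eqref{Eq_OneRowMin} yields
\[
\smin(W)^2\le16\,t_0/\eps_0=16\,a_0m^2/p\ ,
\]
so $W\notin\cB_0$. The $m$ rows are independent, and therefore the conditional probability of $\cB_0$ is at most $(4e^{-cm})^m$.
\end{itemize}
For large $m_0$ and small $c_2$, each of the three bounds implies \eqref{Eq_Cost}.
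\end{proof}
\noindent
Note that $d_i\ge2^im$ for all $i\le k+1$.

\section{Proving Theorem \ref{Thm_Barrier} and Corollary \ref{Cor_Classes}}\label{SectionThm1}

\subsection{Proof of Theorem \ref{Thm_Barrier}}\label{ProofThm1}
\begin{proof}
Put $m=\lfloor x/(2C_2)\rfloor$, so that $m\le p/2$ and $x>C_2m$. We may assume that $x$ is at least a large constant times $M$, since the first claim is trivial otherwise. Then $m\ge\max(M,m_0)$ and $m\ge x/(4C_2)$. By \eqref{Eq_Cover},
\[
\bP\big(\Gamma(A)\ge x\big)\le\sum_{i=0}^{k+1}\bP(X_A\in\cB_i)\ .
\]

Let $\tilde X$ be $X$ with its last $d_i$ rows re-sampled, while $A$ is still computed from $X$. The last $d_i$ rows of $\tilde X_A$ are fresh, so \eqref{Eq_Cost} bounds $\bP(\tilde X_A\in\cB_i)$. For probability measures $\mu,\nu$ and an event $F$, the data processing inequality for the relative entropy gives
\[
\mu(F)\log\frac1{\nu(F)}\le\operatorname{KL}(\mu\,\|\,\nu)+\log2\ .
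\]
We apply this to the laws of $(A,X)$ and $(A,\tilde X)$ and find
\[
\bP(X_A\in\cB_i)\le\frac{I_{d_i}+\log2}{c_2\,m^{1/2}d_i^{3/2}}\le\frac{2M}{c_2\,m}\,2^{-i/2}\ .
\]
Summation over $i$ proves the first claim.

For the second claim, condition on $\omega$ and the first $p-d_i$ rows, and take a union bound over the given family. If $m\ge2M/c_2$, then
\[
\bP(X_A\in\cB_i)\le\exp\big(Md_i-c_2\,m^{1/2}d_i^{3/2}\big)\le\exp\big(-\tfrac12c_2\,m^2\,2^{3i/2}\big)\ .
\]
For $m$ larger than a constant, the sum over $i$ is at most $e^{-cx^2}$.
\end{proof}

\subsection{Lemma (Exchange rules stop early)}\label{Lem_Exchange}
Assume \eqref{Eq_Prop} and fix $f>1$. With probability tending to one, an exchange rule with tolerance $f$ makes at most $C_f(\log p)^2$ replacements.
\begin{proof}
Let $W$ consist of $p$ fresh rows. By the Gram--Schmidt procedure, $(\det W)^2=\prod_{j=1}^pZ_j$, where $Z_j=g^TP_Yg$ belongs to the row $g$ that is appended at defect $j$. Let $\lambda\ge1$ and condition on a matrix $Y$ of full rank. If $j\ge C\lambda$, then \eqref{Eq_MGF} gives
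\[
\E(Z_j/j)^\lambda\le\E e^{\lambda(Z_j/j-1)}\le e^{C\lambda^2/j}\ .
\]
For smaller $j$, \eqref{Eq_Tail} gives $\E(Z_j/j)^\lambda\le(C\lambda/j)^\lambda\le e^{C\lambda^2/j}$. The determinant vanishes if some $Y$ does not have full rank. Hence
\begin{align}\label{Eq_DetMoment}
\E\Big[\big((\det W)^2/p!\big)^\lambda\Big]\le\exp\big(C\lambda^2\log p\big)\ .
\end{align}

By \cite{NguyenVu}, the variable $\big(\log|\det W|-\frac12\log(p-1)!\big)/\sqrt{\frac12\log p}$ is asymptotically standard normal. So with probability tending to one, the starting set has squared determinant at least $p!/p^2$.

Let $b=\lceil L(\log n)^2\rceil$ with a large constant $L$ depending on $f$. For large $p$, a set reached after $b$ replacements then has squared determinant at least $p!\,f^{2b}/p^2\ge p!\,f^b$. At most $n^{2b}$ sets lie within $b$ replacements of the starting set. We apply \eqref{Eq_DetMoment} with $\lambda=3\log n/\log f$. The probability that one of these sets has such a large determinant is at most
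\[
\exp\big(2b\log n-3b\log n+C\lambda^2\log p\big)\ ,
\]
which tends to zero if $L$ is large enough.
\end{proof}

\subsection{Proof of Corollary \ref{Cor_Classes}}\label{ProofCor}
\begin{proof}
Under \eqref{Eq_Prop}, $\log n$ and $\log p$ are comparable.
\begin{itemize}
\item[a)] There are at most $2^n$ sets. The second part of Theorem \ref{Thm_Barrier} applies to a maximizer with $M=\sqrt n$.

\item[b)] The seed and the first $p-d$ rows determine all but at most $d+b$ of the selected columns. This leaves at most $n^{d+b}$ possible sets. For $M=2\log n+\sqrt{2b\log n}$ and $d\ge M$, this number is at most $e^{Md}$.

\item[c)] Let $A_0$ be the rule of average sensitivity $s$. Reorder the rows so that the expected change of $A_0$ under re-sampling of row $i$ is non-increasing in $i$. Let $\tilde A=A_0(\tilde X,\omega)$, where the last $d$ rows are re-sampled. Replacing these rows one at a time shows that $J=|A\setminus\tilde A|$ satisfies $\E J\le sd+b$.

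Given the first $p-d$ rows, $\tilde A$ is independent of the last $d$ rows of $X$. By the chain rule, $I_d$ is therefore at most the conditional entropy of $A$ given $\tilde A$. Once $\tilde A$ and $J$ are known, at most $n^{2J}$ values of $A$ remain. Thus
\[
I_d\le\log(p+1)+2(sd+b)\log n\ .
\]
The first part of Theorem \ref{Thm_Barrier} applies with $M=4(1+s)\log n+2\sqrt{b\log n}$.

\item[d)] Stop the rule after $b=\lceil C_f(\log p)^2\rceil$ replacements. By Lemma \ref{Lem_Exchange}, this changes its output with probability $o(1)$. The stopped rule takes its values in a family of at most $n^{2b}$ sets, which is determined by the starting set. Apply the second part of Theorem \ref{Thm_Barrier} with $M=\sqrt{2b\log n}$. \qedhere
\end{itemize}
\end{proof}

\section{Proving Theorem \ref{Thm_Existence}}\label{SectionThm2}
In this section we work with $X_A^T$, so the selected columns of $X$ play the role of rows.

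\subsection{Lemma (Most matrices of defect $M$ are regular)}\label{Lem_Regular}
Call a matrix $Y$ of defect $M$ \textit{regular} if it has full rank and
\[
\|Y^\dagger\|\le C_3\frac{\sqrt p}M\ ,\qquad\|Y^\dagger\|_F^2\le C_3\frac pM\ ,\qquad\max_{l\le p}\,(P_Y)_{ll}\le\frac{C_3}{\sqrt p}\ .
\]
There is a constant $C_3$ such that, if $M\to\infty$ and $M\le\sqrt p$, a matrix of $p-M$ fresh rows is regular with probability tending to one.
\begin{proof}
Theorem 1.1 of \cite{RVRect} states that an $(N\times k)$ matrix with $N\ge k$ and iid standardized sub-Gaussian entries satisfies
\begin{align}\label{Eq_RV}
\bP\Big(\smin\le\eps\big(\sqrt N-\sqrt{k-1}\big)\Big)\le(C\eps)^{N-k+1}+e^{-cN}\qquad\text{for all }\eps>0\ .
\end{align}
For $M\le j<p$, the first $p-j$ rows of $Y$ therefore have smallest singular value at least $cj/\sqrt p$, except with probability $2^{-j}+e^{-cp}$. With probability $1-o(1)$ this holds for all these $j$ at once. By interlacing, the $(j-M+1)$-th smallest singular value of $Y$ is then at least $cj/\sqrt p$. This gives the full rank and the first two bounds.

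For the third bound, apply Lemma \ref{Lem_Kernel} with $j_1=p$, $j_0=\lceil\sqrt p\rceil$ and $\Pi=e_le_l^T$, and take a union bound over $l$.
\end{proof}

\subsection{Definition (Tilted rows)}\label{Def_Tilt}
Put $h(x)=(\operatorname{sign}x-\E\operatorname{sign}X_{11})/\E|X_{11}|$ and $H=2/\E|X_{11}|$. Then $|h|\le H$, $\E h(X_{11})=0$ and $\E[X_{11}h(X_{11})]=1$. For $v\in\R^p$ with $\|v\|_\infty\le1/H$, the function
\[
w_v(g):=\prod_{l=1}^p\big(1+v_l\,h(g_l)\big)
\]
is a probability density with respect to the law of a fresh row. Under this density the coordinates of $g$ are independent with means $v_l$. Each factor is at most $2$, so the centered coordinates are sub-Gaussian with a parameter that does not depend on $v$. For two such vectors $v,v'$ and a fresh row $g$,
\begin{align}\label{Eq_TiltProduct}
\E\big[w_v(g)w_{v'}(g)\big]=\prod_{l=1}^p\big(1+v_lv_l'\,\E h(X_{11})^2\big)\le\exp\big(\langle v,v'\rangle\,\E h(X_{11})^2\big)\ .
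\end{align}

\subsection{Lemma (Completing a regular matrix)}\label{Lem_Complete}
There are constants $\rho\ge1$ and $c_3>0$ such that the following holds for $M\le c_3\sqrt p$. Let $Y$ be regular of defect $M$, and let the columns of $V\in\R^{p\times M}$ be an orthonormal basis of $\ker Y$. Then the vectors $v_a=\rho\sqrt M\,Ve_a$ satisfy $\|v_a\|_\infty\le1/H$. If $W$ is $Y$ followed by $M$ independent rows with densities $w_{v_1},\dots,w_{v_M}$, then
\[
\bP\big(\sqrt p\,\smin(W)\ge c_3M\big)\ge1-4e^{-M}\ .
\]
\begin{proof}
Let $C'$ be the constant in \eqref{Eq_Norm} for the sub-Gaussian parameter from Definition \ref{Def_Tilt}, and put $\rho=2C'+1$. We have $\|v_a\|_\infty^2\le\rho^2M\max_l(P_Y)_{ll}\le\rho^2C_3c_3$, which is at most $H^{-2}$ for small $c_3$.

The appended block is $G=\rho\sqrt M\,V^T+E$, where $E$ has independent centered entries. Apply \eqref{Eq_Norm} with $B=V$ and with $B=Y^\dagger$, and note that $V^TY^\dagger=0$. With probability at least $1-4e^{-M}$,
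\[
\smin(GV)\ge(\rho-2C')\sqrt M=\sqrt M\qquad\text{and}\qquad\|GY^\dagger\|\le C\sqrt{p/M}\ .
\]
The system $Yx=y$, $Gx=z$ is solved by $x=Y^\dagger y+V(GV)^{-1}(z-GY^\dagger y)$. Therefore
\[
\|W^{-1}\|\le C_3\frac{\sqrt p}M+\frac{1+C\sqrt{p/M}}{\sqrt M}\le C\frac{\sqrt p}M\ .
\]
It remains to decrease $c_3$ if necessary.
\end{proof}
\noindent
From now on let $\vartheta:=\rho^2\,\E h(X_{11})^2$. By the Cauchy--Schwarz inequality, $\vartheta\ge1$.

\subsection{Lemma (Overlap of two random bases)}\label{Lem_Haar}
Let $P,P'$ be orthogonal projections of rank $M$ and put $u=\tr(PP')$. Let $V,V'$ be independent, uniformly distributed orthonormal bases of their ranges. Then for $J\subset[M]$ and $u_0:=1/(32\vartheta^2)$,
\[
\E\exp\Big(\vartheta M\sum_{a\in J}\langle Ve_a,V'e_a\rangle\Big)\le2^{|J|}+\ind_{u>u_0}\,e^{2\vartheta^2Mu}\ .
\]
\begin{proof}
Write $V=V_0O$ and $V'=V_0'O'$ with fixed bases $V_0,V_0'$ and independent Haar orthogonal matrices $O,O'$. The matrix $T=V_0^TV_0'$ has $\|T\|_F^2=u$.

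Realize $O$ as the polar factor of a standard Gaussian $(M\times M)$ matrix $\Xi$. It is independent of $\Xi^T\Xi$. Hence $\E[\Xi\mid O]=\gamma\sqrt M\,O$, where $\gamma$ is the mean of a uniformly chosen singular value of $\Xi/\sqrt M$. That singular value has second moment $1$ and fourth moment $(2M+1)/M\le3$, so H\"older's inequality gives $\gamma\ge\frac12$. Realize $O'$ in the same way from an independent matrix $\Xi'$.

If $u\le u_0$, Jensen's inequality in both matrices bounds the expectation by
\[
\E\exp\Big(\frac{\vartheta}{\gamma^2}\sum_{a\in J}\langle\Xi e_a,T\Xi'e_a\rangle\Big)=\det\Big(\Id-\frac{\vartheta^2}{\gamma^4}T^TT\Big)^{-|J|/2}\le(1-16\vartheta^2u)^{-|J|/2}\le2^{|J|}\ .
\]
For any $u$, Jensen's inequality in $O$ alone bounds it by
\[
\E\exp\Big(\frac{\vartheta^2M}{2\gamma^2}\sum_{a\in J}|TO'e_a|^2\Big)\le e^{2\vartheta^2Mu}\ .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Thm_Existence}}\label{ProofThm2}
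\begin{proof}[Proof of part a)]
Let $L$ be a large constant, to be fixed below, and put
\[
D=\lceil LM^2\rceil\ ,\qquad q=\min\big(M^2,\lfloor\kappa p/(2M)\rfloor\big)\ .
\]
If $M\le c\sqrt p$ with $c$ small enough, then $M\le c_3\sqrt p$ and $D\le\kappa p/2$. We can therefore reserve the following disjoint sets of columns: a block of size $p-M-D$, then $D$ pairs, and finally $M$ groups of size $q$.

A \textit{core} $R$ consists of the block and one column from each pair. A \textit{completion} $\pi$ picks one column $\pi(a)$ from the $a$-th group, for each $a\le M$. Let $\cL$ be the family of all unions $R\cup\pi$. It has $2^Dq^M\le e^{CM^2}$ members.

Write $Y_R=X_R^T$, and let $g_l$ be the $l$-th column of $X$. For each core with regular $Y_R$, draw a uniform orthonormal basis $V_R$ of $\ker Y_R$, independently given $X$. Put $v_{R,a}=\rho\sqrt M\,V_Re_a$ and
\[
F_{R,\pi}=\ind_{Y_R\text{ regular}}\prod_{a=1}^Mw_{v_{R,a}}(g_{\pi(a)})\ .
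\]
Let $\cZ$ be the average of $F_{R,\pi}\ind_{\Gamma(R\cup\pi)\ge c_3M}$ over all $(R,\pi)$. Lemmas \ref{Lem_Regular} and \ref{Lem_Complete} show that $\E\cZ\to1$.

To bound $\E\cZ^2$, take two pairs $(R,\pi)$ and $(R',\pi')$, and let $J=\{a:\pi(a)=\pi'(a)\}$. We integrate out the columns of the groups and use \eqref{Eq_TiltProduct}:
\begin{align}\label{Eq_Pair}
\E\big[F_{R,\pi}F_{R',\pi'}\big]\le\E\Big[\ind_{Y_R,Y_{R'}\text{ regular}}\,\exp\Big(\vartheta M\sum_{a\in J}\langle V_Re_a,V_{R'}e_a\rangle\Big)\Big]\ .
\end{align}
We distinguish two cases.
\begin{itemize}
\item[1)] Suppose $|R\setminus R'|<D/4$. By Hoeffding's inequality, such pairs of cores make up a fraction of at most $e^{-D/8}$. The right-hand side of \eqref{Eq_Pair} never exceeds $e^{\vartheta M^2}$. For $L\ge16\vartheta$, these pairs contribute $o(1)$ to $\E\cZ^2$.

\item[2)] Suppose $|R\setminus R'|\ge D/4$. Let $u=\tr(P_{Y_R}P_{Y_{R'}})$ if both matrices are regular, and $u=0$ otherwise. Then $u\le M$. Condition on the columns in $R'$, and assume that $Y_{R'}$ is regular. The matrix $Y_R$ arises by appending fresh rows to $X_{R\cap R'}^T$, whose defect $j_1$ is at least $D/4$.

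For $x\in[u_0,M]$ put $j_0=\lfloor xD/(4C_4M)\rfloor$, with $C_4$ from Lemma \ref{Lem_Kernel}. If $L\ge8C_4/u_0$, then
\[
M\le\frac{xLM}{8C_4}\le j_0\le j_1\qquad\text{and}\qquad C_4\frac{j_0}{j_1}M\le x\ .
\]
If also $L\ge32\vartheta^2C_4$, then Lemma \ref{Lem_Kernel} with $\Pi=P_{Y_{R'}}$ yields $\bP(u\ge x)\le e^{-4\vartheta^2Mx}$. Integration by parts gives
\[
\E\big[\ind_{u>u_0}\,e^{2\vartheta^2Mu}\big]\le2e^{-2\vartheta^2Mu_0}=o(1)\ .
\]
By Lemma \ref{Lem_Haar}, the right-hand side of \eqref{Eq_Pair} is at most $2^{|J|}+o(1)$.
\end{itemize}
The average of $2^{|J|}$ over $\pi$ and $\pi'$ is $(1+1/q)^M$. Hence $\E\cZ^2\le e^{M/q}+o(1)$, and
\[
\bP\Big(\max_{A\in\cL}\Gamma(A)\ge c_3M\Big)\ge\bP(\cZ>0)\ge\frac{(\E\cZ)^2}{\E\cZ^2}\ge1-\frac Mq-o(1)\ .
\]
Since $M/q\le1/M+4M^2/(\kappa p)$ for large $p$, the claim follows.
\end{proof}

\begin{proof}[Proof of part b)]
Let $M=\lfloor\log p/(4\vartheta)\rfloor$. Select the first $p-M$ columns and call their transpose $Y$. Compute an orthonormal basis of $\ker Y$ and the vectors $v_a$ of Lemma \ref{Lem_Complete}. Form $M$ groups of $q=\lfloor\kappa p/M\rfloor$ unused columns. Go through the $a$-th group and accept a column $g$ with probability $\min(1,w_{v_a}(g)/\sqrt p)$. Select the first accepted column. If one of these steps is not defined, complete the set arbitrarily. All this takes $\mathcal O(p^3)$ operations.

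By Lemma \ref{Lem_Regular} we may condition on a regular $Y$. From \eqref{Eq_TiltProduct} we get
\[
\E\big(w_{v_a}-\sqrt p\big)_+\le\frac{\E w_{v_a}^2}{\sqrt p}\le\frac{e^{\vartheta M}}{\sqrt p}\le p^{-1/4}\ .
\]
So for large $p$ each column is accepted with probability at least $1/(2\sqrt p)$. Some group has no accepted column with probability at most $Me^{-q/(2\sqrt p)}=o(1)$.

Otherwise the selected columns are independent, with densities proportional to $\min(w_{v_a},\sqrt p)$. Their joint law is within total variation distance $Mp^{-1/4}=o(1)$ of the law in Lemma \ref{Lem_Complete}. That lemma gives $\bP(\Gamma(A)\ge c_3M)\to1$.
\end{proof}

\section{Proving Theorem \ref{Thm_Chaos}}\label{SectionThm3}

\subsection{Lemma (The cost of a gap of order one)}\label{Lem_TwoScales}
There is a constant $c_4>0$ such that the following holds for all $a,\Lambda>0$ and all large $p$. There are an integer $1\le r\le C_{a,\Lambda}\sqrt p$ and a Borel set $\cC\subset\R^{p\times p}$ such that a matrix $W$ of $p$ fresh rows satisfies
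\[
\bP\big(\smin(W)\ge a,\ W\notin\cC\big)\le e^{-\Lambda p}\qquad\text{and}\qquad\bP\big(W\in\cC\mid\text{first $p-r$ rows}\big)\le e^{-c_4a^2p}\ .
\]
\begin{proof}
Use Proposition \ref{Prop_Scales} with $m=\lfloor a\sqrt p/(2C_2)\rfloor$. For a fixed integer $i_0$ put $r=2^{i_0}m$ and $\cC=\cB_0\cup\dots\cup\cB_{i_0}$. By \eqref{Eq_Cover}, \eqref{Eq_Cost} and the tower property, for large $p$ the two probabilities are at most $2\exp(-c_2m^22^{3i_0/2})$ and $2\exp(-c_2m^2)$. Take $c_4=c_2/(32C_2^2)$ and choose $i_0$ large in terms of $a$ and $\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm_Chaos}}\label{ProofThm3}
\begin{proof}
Our bound will be uniform over all rules, so we may fix the seed. Put $\Lambda=4+1/\kappa$ and $\ell=\lceil\Lambda/(c_4a^2)\rceil$. Take $r$ and $\cC$ from Lemma \ref{Lem_TwoScales} and let $T=2\ell r$. Choose $0<\delta\le1/(5\ell)$ so small that, for large $p$,
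\begin{align}\label{Eq_Delta}
\sum_{j\le2\ell\delta p}\binom nj\le e^{p/(\ell+1)}\ .
\end{align}
Let $\beta$ be the probability in the theorem. Let $X^0=X,X^1,\dots,X^T$ be the Markov chain that re-samples one uniformly chosen row in each step, and write $A^t=A(X^t)$. Let $\Omega$ be the event that
\[
\smin(X^t_{A^t})\ge a\quad(0\le t\le T)\qquad\text{and}\qquad|A^{t}\setminus A^{t-1}|\le\delta p\quad(1\le t\le T)\ .
\]

\textit{A lower bound for $\bP(\Omega)$.} Let $\chi(X,X')$ be the indicator of the event in the theorem. It is symmetric, and the pair $(X,X')$ is exchangeable. Hence $\mathcal K\varphi(X)=\E[\chi(X,X')\varphi(X')\mid X]$ defines a bounded self-adjoint operator on $L^2$. As $T$ is even, the spectral theorem and Jensen's inequality give
\begin{align}\label{Eq_Lower}
\bP(\Omega)=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T=\beta^T\ .
\end{align}

\textit{An upper bound for $\bP(\Omega)$.} If $2r$ consecutive steps touch fewer than $r$ distinct rows, then at least $r$ of them repeat a row of that window. This has probability at most $\binom{2r}r(2r/p)^r\le(8r/p)^r$. At a cost of $T(8r/p)^r$ in probability, we may thus fix a sequence of row indices for which it happens in no window.

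Define $\tau_0=0$ and, recursively, $U_k=A^{\tau_0}\cup\dots\cup A^{\tau_k}$ and
\[
\tau_{k+1}=\min\big\{t>\tau_k:\ |A^t\setminus U_k|\ge r\ \text{ or }\ t=\tau_k+2r\big\}\ .
\]
Then $\tau_\ell\le T$. On $\Omega$ and for large $p$ we have $|U_{k+1}\setminus U_k|\le r+\delta p\le2\delta p$, and so $|U_\ell|\le p+2\ell\delta p$.

We count the values that the sequence $(\tau_k,A^{\tau_k})_{k\le\ell}$ can take on $\Omega$. There are at most $T^\ell$ choices for the times and $2^n$ choices for $U_\ell$. Each $A^{\tau_k}$ omits at most $2\ell\delta p$ elements of $U_\ell$. By \eqref{Eq_Delta}, the total is at most $T^\ell2^ne^p\le e^{(\L_0)p}$, where $\L_0:=\Lambda-2$.

Fix one such value $(t_k,R_k)_{k\le\ell}$, and let $W_k=X^{t_k}_{R_k}$. Each $W_k$ has iid entries. For each $k\ge1$ at least one of the following holds.
\begin{itemize}
\item[1)] The set $R_k$ contains $r$ columns that lie in none of $R_0,\dots,R_{k-1}$.
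\item[2)] At least $r$ distinct rows were re-sampled between the times $t_{k-1}$ and $t_k$.
\end{itemize}
Transpose $W_k$ in the first case, and in both cases move these $r$ rows to the end. The resulting matrix $\hat W_k$ has the same singular values as $W_k$. Its last $r$ rows are independent of the collection formed by its other rows and $W_1,\dots,W_{k-1}$. Successive conditioning and Lemma \ref{Lem_TwoScales} give
\[
\bP\Big(\min_{1\le k\le\ell}\smin(W_k)\ge a\Big)\le\ell e^{-\Lambda p}+\bP\big(\hat W_1,\dots,\hat W_\ell\in\cC\big)\le\ell e^{-\Lambda p}+e^{-\ell c_4a^2p}\le(\ell+1)e^{-\Lambda p}\ .
\]
A union bound over the at most $e^{(\Lambda-2)p}$ values shows that, for large $p$,
\[
\bP(\Omega)\le T(8r/p)^r+e^{-p}\le(T+1)(8r/p)^r\ .
\]

\textit{Conclusion.} Comparing with \eqref{Eq_Lower} and using $r\le C_{a,\Lambda}\sqrt p$, we obtain for large $p$
\[
\beta\le2\,(8r/p)^{1/(2\ell)}\le p^{-1/(5\ell)}\le p^{-\delta}\ .
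\]
For the last claim, let $\eta=\bP(\smin(X_A)\ge a)$. Given the seed, the chosen row index and all other rows, $X$ and $X'$ are iid. By Jensen's inequality, both outputs reach the level $a$ with probability at least $\eta^2$. The average sensitivity is therefore at least $\delta p\,(\eta^2-p^{-\delta})$. If it is $o(p)$, then $\eta\to0$ for every $a>0$.
\end{proof}

\appendix
\section{A technical lemma on random kernels}\label{SectionAppendix}

\subsection{Lemma (Kernels avoid a given subspace)}\label{Lem_Kernel}
There is a constant $C_4\ge1$ such that the following holds for all integers $1\le M\le j_0\le j_1\le p$. Start from a deterministic matrix of defect $j_1$, which is empty if $j_1=p$, and append fresh rows to obtain a matrix $Y$ of defect $M$. Then every deterministic positive semidefinite $\Pi\neq0$ satisfies
\[
\bP\Big(Y\text{ has full rank and }\tr(P_Y\Pi)\ge C_4\frac{j_0}{j_1}\tr\Pi\Big)\le e^{-j_0}\ .
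\]
\begin{proof}
Let $P_j$ be the projection onto the kernel of the intermediate matrix of defect $j$. Put $u_j=\tr(P_j\Pi)$ if that matrix has full rank, and $u_j=0$ otherwise. The values $u_j$ can only decrease as rows are appended, and $u_{j_1}\le\tr\Pi$.

Condition on a matrix of defect $j$ with $u_j>0$. For the next row $g$ put
\[
Z=g^TP_jg\ ,\qquad\Theta=\frac{g^TP_j\Pi P_jg}{u_j}\ ,\qquad\zeta=\Big(2-\frac Zj\Big)_+\in[0,2]\ .
\]
If $Z>0$, then $P_{j-1}=P_j-P_jgg^TP_j/Z$, so $u_{j-1}=u_j(1-\Theta/Z)$. We also have $1/Z\ge\zeta/j$. If $Z=0$, then $u_{j-1}=0$. In both cases
\[
u_{j-1}\le u_j\,e^{-\Theta\zeta/j}\ .
\]
Here $\E\Theta=1$, and Lemma \ref{Lem_HW} gives $\E\Theta^2\le C$ and $\E(Z/j-1)^2\le C/j$. By the Cauchy--Schwarz inequality, $\E[\Theta\zeta]\ge1-Cj^{-1/2}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that
\[
\E\big[u_{j-1}^{j_0}\big]\le\E\big[u_j^{j_0}\big]\exp\Big(-\frac{j_0}j+\frac{Cj_0}{j^{3/2}}+\frac{Cj_0^2}{j^2}\Big)\ .
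\]
Multiply these bounds over $j_0<j\le j_1$ and use $\sum_{j_0<j\le j_1}1/j\ge\log(j_1/(2j_0))$. The result is
\[
\E\big[u_{j_0}^{j_0}\big]\le\Big(C\frac{j_0}{j_1}\tr\Pi\Big)^{j_0}\ .
\]
As $u_M\le u_{j_0}$, Markov's inequality completes the proof.
\end{proof}

\section*{List of symbols}
\begin{tabular}{ll}
$X_A$ & columns of $X$ with index in $A$\\
$\Gamma(A)$ & $\sqrt p$ times the smallest singular value of $X_A$\\
$I_d$ & information in $A$ about the last $d$ rows, given the others\\
$\psi_Y$, $P_Y$, $B_Y$ & potential, kernel projection and regularized inverse (see \ref{Def_Potential})\\
$\cB_i$, $d_i$ & exceptional sets and their scales (see \ref{Prop_Scales})\\
$w_v$ & density of a tilted row with mean $v$ (see \ref{Def_Tilt})\\
$\rho$, $\vartheta$ & constants describing the strength of the tilt (see \ref{Lem_Complete})
\end{tabular}

\end{document}
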